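# Strong convergence of a Krasnoselskii type process to minimum norm solutions for potential mappings under a Leray–Schauder condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit Krasnoselskii type process for equations and variational inequalities with a continuous, bounded, potential, demiclosed and weakly coercive mapping. The space is reflexive and has the Kadec–Klee property. Under a quantitative Leray–Schauder condition, the iterates approach the set of minimum norm solutions in norm. Monotonicity, Minty solutions, Lipschitz continuity and smoothness of the norm are not needed. For pseudomonotone mappings, the condition holds with a suitable gauge if and only if all Browder–Tikhonov regularized solutions approach that set. This corrects and extends a theorem of Saddeek, which is false as stated. An additional condition is unavoidable: under the hypotheses that theorem places on the mapping, no deterministic first-order method in $\ell^2$ always converges to a solution, even weakly.

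**MSC:** 47H05; 47H10; 47J25

**Keywords:** Krasnoselskii iteration; potential mappings; pseudomonotone mappings; minimum norm solutions; Leray–Schauder condition

## 1 Introduction and preliminaries

Let $X$ be a real reflexive Banach space with dual $X^*$, and let $C\subset X$ be nonempty, closed and convex. We assume throughout that $X$ has the Kadec–Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. All uniformly convex spaces qualify. We write $a^+=\max\{a,0\}$. For a fixed $p>1$, the duality mapping is
$$J_px=\{j\in X^*:\langle j,x\rangle=\|x\|^p,\ \|j\|=\|x\|^{p-1}\},$$
written $j_p$ when it is single valued.

For $S:C\to X^*$, put
$$Z=\{x\in C:\langle Sx,y-x\rangle\ge0\ \ \forall y\in C\},\qquad m=\inf_{z\in Z}\|z\|,\qquad Z_*=\{z\in Z:\|z\|=m\}.$$
The residual at $x\in C$ is
$$s(x)=\max\{\langle Sx,x-w\rangle:w\in C,\ \|w-x\|\le1\}.\tag{1.1}$$
By convexity of $C$,
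$$\langle Sx,x-y\rangle\le s(x)\max\{1,\|x-y\|\},\qquad y\in C.\tag{1.2}$$
Hence $Z=s^{-1}(0)$, and $s$ is continuous when $S$ is. If $C=X$, then $s(x)=\|Sx\|$ and $Z=S^{-1}0$.

**Definition 1.1** The mapping $S$ is called

(i) *bounded* if it maps bounded sets to bounded sets;

(ii) *potential* if some $F:C\to\mathbb R$ satisfies $F(y)-F(x)=\int_0^1\langle S(x+t(y-x)),y-x\rangle\,dt$ for all $x,y\in C$;

(iii) *demiclosed* if $x_n\rightharpoonup x$ and $s(x_n)\to0$ imply $x\in Z$;

(iv) *weakly coercive* if there are $\hat x\in C$ and $R_0\ge\|\hat x\|+1$ with $\langle Sx,x-\hat x\rangle\ge0$ for all $x\in C$, $\|x\|\ge R_0$;

(v) *pseudomonotone* if $x_n\rightharpoonup x$ and $\limsup\langle Sx_n,x_n-x\rangle\le0$ imply $\liminf\langle Sx_n,x_n-y\rangle\ge\langle Sx,x-y\rangle$ for all $y\in C$.

For $C=X$, (iii) is demiclosedness at $0$, and (iv) follows from the usual coercivity $\langle Sx,x\rangle/\|x\|\to\infty$. By (1.2), (v) implies (iii). Continuous monotone mappings are pseudomonotone [1].

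The Krasnoselskii process $x_{n+1}=(1-\tau)x_n+\tau Tx_n$ [2] was adapted to coercive potential mappings in [3, 4], with conclusions in the weak topology. Using the boundary function $h(x)=\inf\{\alpha\in[0,1]:\alpha x\in C\}$ of He and Zhu [5], Saddeek [6, 7] proposed
$$j_px_{n+1}=j_px_n-\tau Sx_n,\qquad Sx=(h(x)+\tau-1)j_px-\tau Tx.\tag{1.3}$$

Theorem 2.1 of [7] asserts that (1.3) converges strongly to the minimum norm zero of $S$ when $\sum h(x_n)=\infty$ and the constants are suitably restricted. There $X$ is uniformly convex with a uniformly Gateaux differentiable norm, and $T$ is bounded Lipschitz continuous. The mapping $S$ is bounded, coercive, potential, demiclosed at $0$ and generalized strictly pseudocontractive. In a Hilbert space the last property reads
$$\|Sx-Sy\|^2\le r_1\|x-y\|^2+r_2\|(I-S)x-(I-S)y\|^2$$
with bounded functions $r_1,r_2\ge0$, so every Lipschitz mapping has it. The assertion is false.

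**Example 1.1** Let $X=\mathbb R^2$, $p=2$ and $C=\{1\}\times\mathbb R$. Let $T$ be the metric projection onto $D=\{1\}\times[-1,1]$. Then $h\equiv1$ on $C$, and $S=\tau(I-T)$ is the gradient of $\frac\tau2\operatorname{dist}(\cdot,D)^2$. The hypotheses of [7, Theorem 2.1] hold with, in its notation, $M=\alpha=1$, $r_1=4$, $r_2=0$ and $\tau=\frac12$. The process started at $(1,1)$ is constant, but the minimum norm zero is $(1,0)$.

Strongly convergent explicit methods are known for monotone mappings, which need not be potential. They go back to Bruck [8], and Banach space versions include [9, 10]. A common substitute for monotonicity is a Minty solution, that is, a point $z$ with $\langle Sx,x-z\rangle\ge0$ for all $x$ [11]. Another is a weak Minty solution, for which $\langle Sx,x-z\rangle\ge-\rho\|Sx\|^2$ [12].

For nonconvex potentials, the closest work known to us is the dynamic barrier method of Gong, Liu and Liu [13]. Cao et al. [14] proved that, in $\mathbb R^d$ and with Lipschitz gradients, one of its iterates is approximately stationary for the corresponding bilevel problem. That result does not give convergence of the sequence or minimality of the norm.

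For pseudomonotone mappings one also has the implicit Browder–Tikhonov method [15, 16]. A point $x\in C$ is a *regularized solution* with parameter $\lambda>0$ if some $j\in J_px$ satisfies $\langle Sx+\lambda j,y-x\rangle\ge0$ for all $y\in C$. By the subdifferential sum rule, this is equivalent to
$$\langle Sx,y-x\rangle\ge\mu(\|x\|-\|y\|)\quad\forall y\in C,\tag{1.4}$$
where $\mu=\lambda\|x\|^{p-1}$.

We now describe an explicit process. For $x\in C$ and $\varepsilon>0$, let
$$K(x,\varepsilon)=\{u\in C:\langle Sx,u-x\rangle\le\varepsilon(\|x\|-\|u\|)\},\qquad \ell(x,\varepsilon)=\|x\|-\min_{u\in K(x,\varepsilon)}\|u\|.$$
The set $K(x,\varepsilon)$ is closed, convex and contains $x$. So the minimum is attained and $\ell\ge0$. Note that (1.4) implies
$$s(x)\le\mu,\qquad \ell(x,\varepsilon)=0\quad\text{for }0<\varepsilon<\mu.\tag{1.5}$$

A *gauge* is a continuous, strictly increasing function $\gamma:[0,\infty)\to[0,1)$ with $\gamma(0)=0$, for example $\gamma(t)=t/(1+t)$. Fix a gauge and $x_0\in C$. Given $x_n$ and $t_n=\sum_{k<n}\tau_k$, define $\varepsilon_n$ and $\beta_n$ by
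$$\gamma(\varepsilon_n)=\frac{\gamma(1)}{1+t_n},\qquad \beta_n=\bigl(\gamma(s(x_n))-\gamma(\varepsilon_n)\bigr)^+.$$
Let $u_n$ be a point of least norm in $K(x_n,\varepsilon_n)$, and let $w_n$ attain the maximum in (1.1) at $x_n$. Set
$$x_{n+1}=(1-\tau_n)x_n+\tau_n\bigl[u_n+\beta_n(w_n-x_n)\bigr].\tag{1.6}$$
With $v_n=u_n-x_n+\beta_n(w_n-x_n)$, the step sizes follow one of two rules.

**(S1)** $\tau_n$ is the largest $\tau\in\{\frac12,\frac14,\dots\}$ such that
$$F(x_n+\tau v_n)-F(x_n)-\tau\langle Sx_n,v_n\rangle\le\tau(1+t_n)^{-2}.$$
It exists when $S$ is continuous and potential.

**(S2)** If $S$ is Lipschitz on bounded sets, one may instead prescribe any $\tau_n\in(0,\frac12]$ with $\sum\tau_n=\infty$ and $\sum\tau_n^2<\infty$.

Minimizing over a cut comes from convex bilevel optimization [17, 18], and requiring a descent that depends on the residual is the idea of [13]. Here the cut is bent by the term $\varepsilon_n\|u\|$, and $\beta_n$ is matched to it. This lets us control both the norm and a regularized potential.

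**Definition 1.2** Let $Z\ne\emptyset$. A *shell* is a set $B=\{x\in C:r\le\|x\|\le R\}$ with $m<r<R$. The mapping $S$ satisfies *condition* $(L_\gamma)$ if for every shell $B$ there is $\sigma>0$ such that
$$\ell(x,\varepsilon)\ge\gamma(\max\{s(x),\varepsilon\})\quad\text{whenever }x\in B,\ s(x)\le\sigma,\ 0<\varepsilon\le\sigma.$$

For equations, the process and the condition have simple forms.

**Lemma 1.1** *Let $C=X$, and let $d$ be a unit vector with $\langle Sx,d\rangle=\|Sx\|$. Then $-\rho d$ has least norm in $K(x,\varepsilon)$, where $\rho=0$ if $\|Sx\|\le\varepsilon$, and otherwise*
$$\rho=\frac{(-\langle Sx,x\rangle-\varepsilon\|x\|)^+}{\|Sx\|-\varepsilon}.\tag{1.7}$$
*Condition $(L_\gamma)$ holds if and only if for every shell $B$ there is $\sigma>0$ with*
$$\langle Sx,x\rangle\ge-\|Sx\|\bigl(\|x\|-\gamma(\|Sx\|)\bigr)\quad\text{whenever }x\in B,\ \|Sx\|\le\sigma.\tag{1.8}$$

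*Proof* Write $s=\|Sx\|$. The set $K(x,\varepsilon)$ meets the sphere of radius $\rho$ exactly when it contains $-\rho d$, that is, when $\rho(s-\varepsilon)\ge-\langle Sx,x\rangle-\varepsilon\|x\|$. This gives the first claim. Thus $\ell(x,\varepsilon)=\|x\|$ for $s\le\varepsilon$, and
$$\ell(x,\varepsilon)=\min\Bigl\{\|x\|,\frac{s\|x\|+\langle Sx,x\rangle}{s-\varepsilon}\Bigr\}\quad\text{for }s>\varepsilon.$$
We may assume $\gamma(\sigma)\le r$. The infimum of the fraction over $0<\varepsilon<s$ is $\|x\|+\langle Sx,x\rangle/s$, and the equivalence follows. □

The inequality $\langle Sx,x\rangle\ge-\|Sx\|\|x\|$ always holds. For $x\ne0$ and $Sx\ne0$, equality means $-Sx\in\lambda J_px$ for some $\lambda>0$, which is what the classical Leray–Schauder condition excludes. So (1.8) is that condition with a margin, imposed only at approximate solutions of norm greater than $m$.

**Lemma 1.2** *Let $S$ be demiclosed and $Z\ne\emptyset$. Then $Z_*$ is nonempty and compact. If $s(z_k)\to0$ and $\limsup\|z_k\|\le m$, then $\operatorname{dist}(z_k,Z_*)\to0$.*

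*Proof* Each subsequence of $\{z_k\}$ has a further subsequence converging weakly to some $z\in Z$. Along it, $m\le\|z\|\le\liminf\|z_k\|\le\limsup\|z_k\|\le m$. So $z\in Z_*$, and the convergence is strong by the Kadec–Klee property. Applying this to norm minimizing sequences in $Z$ gives the first claim. □

Our aim is to prove strong convergence of (1.6) under $(L_\gamma)$, to determine when this condition holds, and to show that it cannot be omitted.

## 2 Main results

**Theorem 2.1** *Let $X$ be a reflexive Banach space with the Kadec–Klee property, and let $C\subset X$ be nonempty, closed and convex. Let $S:C\to X^*$ be continuous, bounded, potential, demiclosed and weakly coercive. Let $\{x_n\}$ be generated by (1.6) from any $x_0\in C$, with a gauge $\gamma$ and rule (S1) or (S2).*

*(a) The sequence stays in $C$ and is bounded, and all its weak cluster points lie in $Z$. In particular, $Z\ne\emptyset$.*

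*(b) If $(L_\gamma)$ holds, then $\operatorname{dist}(x_n,Z_*)\to0$. If, in addition, the minimum norm solution $\bar x$ is unique, then $x_n\to\bar x$ strongly.*

*Proof* Write $s_n=s(x_n)$ and $\ell_n=\ell(x_n,\varepsilon_n)=\|x_n\|-\|u_n\|$.

*Step 1: boundedness.* Since $\tau_n\le\frac12$ and $\beta_n<1$, the point
$$x_{n+1}=(1-\tau_n-\tau_n\beta_n)x_n+\tau_nu_n+\tau_n\beta_nw_n$$
is a convex combination of points of $C$. As $\|w_n\|\le\|x_n\|+1$,
$$\|x_{n+1}\|\le\|x_n\|-\tau_n(\ell_n-\beta_n).\tag{2.1}$$
If $\|x_n\|\ge R_0$, then $\hat x\in K(x_n,\varepsilon_n)$, so $\ell_n\ge1>\beta_n$. Hence $\|x_n\|\le R:=\max\{\|x_0\|,R_0+1\}$ and $\|v_n\|\le M:=2R+1$ for all $n$.

*Step 2: the parameters.* Put $E_n=F(x_{n+1})-F(x_n)-\tau_n\langle Sx_n,v_n\rangle$. We claim that
$$t_n\to\infty,\qquad \sum E_n^+<\infty.\tag{2.2}$$
Under (S2) this is clear, since $E_n=O(\tau_n^2)$. Under (S1), we have $1+t\le\frac32(1+t_n)$ on $[t_n,t_{n+1}]$, so
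$$\sum E_n^+\le\sum\frac{\tau_n}{(1+t_n)^2}\le\frac94\int_0^\infty\frac{dt}{(1+t)^2}=\frac94.$$

Suppose that $\{t_n\}$ is bounded. Then $x_n$ converges strongly to some $x\in C$, and $(1+t_n)^{-2}\ge\zeta$ for some $\zeta>0$. Choose $\delta>0$ such that $\|Sy-Sy'\|\le\zeta/M$ for all $y,y'\in C$ within distance $\delta$ of $x$. For large $n$, every trial step $\tau\le\delta/(2M)$ passes the test in (S1). So $\tau_n$ is bounded away from zero, a contradiction. This proves (2.2).

It follows that $\varepsilon_n$ decreases to $0$ and
$$\sum\tau_n\gamma(\varepsilon_n)\ge\gamma(1)\int_0^\infty\frac{dt}{1+t}=\infty.\tag{2.3}$$

*Step 3: descent.* Let $V_n=F(x_n)+\varepsilon_n\|x_n\|$. The choice of $u_n$ and $w_n$ gives $\langle Sx_n,v_n\rangle\le\varepsilon_n\ell_n-\beta_ns_n$. Combine this with (2.1) and $\varepsilon_{n+1}\le\varepsilon_n$. The terms containing $\ell_n$ cancel, and we obtain
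$$V_{n+1}\le V_n-\tau_n\beta_n(s_n-\varepsilon_n)+E_n.\tag{2.4}$$
Here $\beta_n(s_n-\varepsilon_n)\ge0$, because $\beta_n=0$ when $s_n\le\varepsilon_n$. Since $S$ is bounded, $\{V_n\}$ is bounded. Therefore $\sum\tau_n\beta_n(s_n-\varepsilon_n)<\infty$.

For $\sigma>0$, let $N_\sigma=\{n:s_n>\sigma\}$. For large $n\in N_\sigma$ we have $\beta_n(s_n-\varepsilon_n)\ge\sigma\gamma(\sigma)/4$. Thus
$$\sum_{n\in N_\sigma}\tau_n<\infty\quad\text{for every }\sigma>0.\tag{2.5}$$

*Step 4: weak cluster points.* Fix $\sigma>0$, and let $n'$ be the first index $\ge n$ outside $N_\sigma$. It exists by (2.2) and (2.5), and
$$\|x_{n'}-x_n\|\le M\sum_{k\ge n,\ k\in N_\sigma}\tau_k\to0.$$
A diagonal choice over $\sigma=1,\frac12,\frac13,\dots$ gives points $\tilde x_n\in C$ with
$$s(\tilde x_n)\to0,\qquad\|\tilde x_n-x_n\|\to0.\tag{2.6}$$
Demiclosedness now yields (a).

*Step 5: the norms.* Assume $(L_\gamma)$ and fix $r>m$. Enlarge $R$ so that $R>r$. Take $\sigma$ from Definition 1.2 for this shell, so small that $\gamma(\sigma)\le r-m$. Consider only those $n$ with $\varepsilon_n\le\sigma$. Since $\gamma(\max\{s_n,\varepsilon_n\})=\beta_n+\gamma(\varepsilon_n)$, inequality (2.1) gives
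$$\|x_{n+1}\|\le\begin{cases}\|x_n\|+\tau_n,& n\in N_\sigma,\\ \|x_n\|-\tau_n\gamma(\varepsilon_n),& n\notin N_\sigma,\ \|x_n\|\ge r,\\ r+\gamma(\sigma),& n\notin N_\sigma,\ \|x_n\|<r.\end{cases}$$
If $\|x_n\|\ge r$ for all large $n$, then (2.3) and (2.5) force $\|x_n\|\to-\infty$. So $b_n=(\|x_n\|-r-\gamma(\sigma))^+$ vanishes infinitely often.

Moreover, $b_{n+1}\le b_n+\tau_n$ for $n\in N_\sigma$, and $b_{n+1}\le b_n$ otherwise. By (2.5), $b_n\to0$. Hence $\limsup\|x_n\|\le2r-m$, and letting $r\downarrow m$ gives
$$\limsup\|x_n\|\le m.\tag{2.7}$$
Assertion (b) follows from (2.6), (2.7) and Lemma 1.2. □

The next theorem shows that, for pseudomonotone mappings, the explicit process with a suitable gauge succeeds whenever all regularized solutions do.

**Theorem 2.2** *In the setting of Theorem 2.1, let $S$ be pseudomonotone. The following are equivalent.*

*(i) $(L_\gamma)$ holds for some gauge $\gamma$.*

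*(ii) Every sequence $\{z_k\}$ of regularized solutions with parameters $\lambda_k\to0$ satisfies $\operatorname{dist}(z_k,Z_*)\to0$.*

*Consequently, under (ii) there is a gauge $\gamma_0$, depending on $S$, such that $\operatorname{dist}(x_n,Z_*)\to0$ for every gauge $\gamma\le\gamma_0$ and every $x_0\in C$.*

*Proof* Assume (i). Taking $y=\hat x$ in (1.4) shows that $\|z_k\|<R_0$. So $\mu_k=\lambda_k\|z_k\|^{p-1}\to0$, and $s(z_k)\to0$ by (1.5). Also $\ell(z_k,\mu_k/2)=0$ when $z_k\ne0$. By $(L_\gamma)$, each shell contains $z_k$ for only finitely many $k$. Thus $\limsup\|z_k\|\le m$, and Lemma 1.2 gives (ii).

For the converse we first prove a compactness property.

*Claim. Let $B$ be a shell, $y_i\in B$ and $0<\delta_i\le1$. Suppose that $\ell(y_i,\delta_i)\to0$ and $\inf_i\max\{s(y_i),\delta_i\}>0$. Then a subsequence of $\{y_i\}$ converges strongly to a regularized solution $x\in B$.*

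Let $r<R$ be the radii of $B$. Passing to a subsequence, assume that $y_i\rightharpoonup x$, $\|y_i\|\to\rho$, $s(y_i)\to\bar s$ and $\delta_i\to\delta$. Then $\max\{\bar s,\delta\}>0$. If $q_i\in C$ and $\limsup\|q_i\|<\rho$, then $q_i\notin K(y_i,\delta_i)$ for large $i$, so
$$\langle Sy_i,q_i-y_i\rangle>\delta_i(\|y_i\|-\|q_i\|)>0.\tag{2.8}$$
Fix $z\in Z_*$, and note that $\|z\|<\rho$. Take $q_i=(1-\theta)x+\theta z$ and then let $\theta\downarrow0$. This gives $\limsup\langle Sy_i,y_i-x\rangle\le0$. By pseudomonotonicity, $\langle Sy_i,y_i-x\rangle\to0$.

Suppose that $\|x\|<\rho$. Choose $\theta\in(0,1)$ with $\rho'=(1-\theta)\|x\|+\theta(R+1)<\rho$. Apply (2.8) to $q_i=(1-\theta)x+\theta w_i'$, where $w_i'$ attains (1.1) at $y_i$. In the limit, $-\theta\bar s\ge\delta(\rho-\rho')$. This forces $\bar s=\delta=0$, which is impossible. Hence $\|x\|=\rho$ and $y_i\to x$.

Now (2.8) gives $\langle Sx,y-x\rangle\ge\delta(\rho-\|y\|)$ for all $y\in C$ with $\|y\|<\rho$. Approximating $y$ along the segment to $z$ extends this to $\|y\|=\rho$. So $x$ minimizes the convex function $y\mapsto\langle Sx,y\rangle+\delta\|y\|$ on $C$ subject to $\|y\|\le\rho$. Since $z$ is a Slater point, the Lagrange multiplier rule gives (1.4) with some $\mu\ge\delta$. Also $\mu\ge s(x)=\bar s$, so $\mu>0$. The claim is proved.

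Assume (ii). We show that for each shell $B$ there is $\sigma>0$ such that
$$\text{no regularized solution }x\in B\text{ has }s(x)\le\sigma.\tag{2.9}$$
Otherwise there are $y_i\in B$ with $s(y_i)\to0$ which satisfy (1.4) with numbers $\mu_i>0$. By (ii), $\inf\mu_i>0$. By (1.5), $\ell(y_i,\delta)=0$ for some fixed $\delta\in(0,1]$. The claim yields a regularized solution $x\in B$ with $s(x)=0$. This point satisfies (1.4) with some $\mu>0$ and with $\mu=0$, hence with all values in between. The constant sequence $z_k=x$ then contradicts (ii).

Let $B_k$ be the shell with radii $m+1/k$ and $m+k+1$. Choose $\sigma_k\le1$ satisfying (2.9) for $B_k$ and strictly decreasing to $0$. By the claim and the continuity of $s$,
$$d_k=\inf\bigl\{\ell(x,\varepsilon):x\in B_k,\ \varepsilon>0,\ \sigma_{k+1}\le\max\{s(x),\varepsilon\}\le\sigma_k\bigr\}>0,$$
where $\inf\emptyset=\infty$. Take a gauge $\gamma_0$ with $\gamma_0(\sigma_k)\le d_k$ for all $k$.

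Let $x\in B_k$, $\varepsilon>0$ and $t=\max\{s(x),\varepsilon\}\le\sigma_k$. Choose $i\ge k$ with $\sigma_{i+1}\le t\le\sigma_i$. Since $B_k\subset B_i$, we get $\ell(x,\varepsilon)\ge d_i\ge\gamma_0(t)$. Every shell lies in some $B_k$, so $(L_\gamma)$ holds for all gauges $\gamma\le\gamma_0$. The last assertion follows from Theorem 2.1. □

In many cases the gauge is arbitrary. Call $z\in C$ an *asymptotic Minty point* if for all $R,\delta>0$ there is $\sigma>0$ such that
$$\langle Sx,x-z\rangle\ge-\delta s(x)\quad\text{whenever }x\in C,\ \|x\|\le R,\ s(x)\le\sigma.\tag{2.10}$$
Minty solutions have this property. For $C=X$, so do weak Minty solutions with any constant $\rho$.

**Corollary 2.1** *In the setting of Theorem 2.1, suppose that some point of $Z_*$ is an asymptotic Minty point. Then $\operatorname{dist}(x_n,Z_*)\to0$ for every gauge. If all points of $Z_*$ are asymptotic Minty points and $X$ is strictly convex, then $Z_*$ is a single point and $\{x_n\}$ converges strongly to it.*

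*Proof* Let $z$ be any asymptotic Minty point and $\|z\|<r<R$. Put $c=(r-\|z\|)/2$ and $\delta=c/(R+1)$. Take $\sigma$ as in (2.10), with $\gamma(\sigma)\le c$. Suppose that $r\le\|x\|\le R$ and $s(x)\le\sigma$, and let $w$ attain (1.1). Then $u=(z+\delta w)/(1+\delta)$ satisfies
$$\langle Sx,u-x\rangle\le0,\qquad\|u\|\le\|z\|+c\le\|x\|-c.$$
So $\ell(x,\varepsilon)\ge c\ge\gamma(\sigma)$ for all $\varepsilon>0$. Thus $(L_\gamma)$ holds with $\|z\|$ in place of $m$. For $z\in Z_*$ this proves the first assertion.

Step 5 above does not use the definition of $m$. Hence $\limsup\|x_n\|\le\|z\|$ for every asymptotic Minty point $z$, and Theorem 2.1(a) gives $m\le\|z\|$. The midpoint of two asymptotic Minty points is again one. By strict convexity, $Z_*$ cannot contain two of them. □

The next corollary concerns generalized pseudocontractions with $r_1=1$. The coefficient $r_2$ may be unbounded.

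**Corollary 2.2** *Let $H$ be a Hilbert space and $T:H\to H$, and let $S=I-T$ satisfy the hypotheses of Theorem 2.1 with $C=H$. Suppose that, for each fixed point $z$,*
$$\|Tx-z\|^2\le\|x-z\|^2+r_2(x,z)\|x-Tx\|^2,\qquad x\in H,$$
*where $r_2(x,z)\|x-Tx\|\to0$ as $\|x-Tx\|\to0$, uniformly for $x$ in bounded sets. Then, for every gauge, $\{x_n\}$ converges strongly to the unique minimum norm fixed point of $T$.*

*Proof* Expanding the square gives $2\langle Sx,x-z\rangle\ge(1-r_2(x,z))\|Sx\|^2$. So (2.10) holds at every fixed point, and Corollary 2.1 applies. □

Condition $(L_\gamma)$ is strictly weaker than the hypothesis of Corollary 2.1.

**Example 2.1** On $\mathbb R^2$, let $S=\nabla F$, where
$$F(a,b)=\tfrac12(b-\phi(a))^2,\qquad\phi(a)=1-\tfrac14\bigl((1-a^2)^+\bigr)^2.$$
The hypotheses of Theorem 2.1 hold with $\hat x=(0,1)$. The set $Z$ is the graph of $\phi$, which is not convex, and $Z_*=\{(0,\frac34)\}$.

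The vector $Sx$ is a multiple of $(-\phi'(a),1)$. A point of $Z$ is parallel to this normal only if $a+\phi(a)\phi'(a)=0$, that is, only if $a=0$. By compactness, $\|x\|+\langle Sx,x\rangle/\|Sx\|$ is bounded away from $0$ on each shell when $\|Sx\|>0$ is small. So (1.8) holds for every gauge, and $x_n\to(0,\frac34)$.

Letting $x$ approach $Z$ from both sides in (2.10) shows that an asymptotic Minty point would lie on every tangent line of $Z$. The tangents $b=1$ and $b=\frac34$ are disjoint, so there is no such point.

Finally, we show that no other method can dispense with an additional hypothesis. A *deterministic first-order method* produces query points $q_n$ and outputs $x_n$, $n\ge1$, as arbitrary functions of $(F(q_i),\nabla F(q_i))_{i<n}$. With repeated outputs, this includes (1.6) on a Hilbert space. The proof uses the resisting oracle of Nemirovski and Yudin [19] and a chain structure in the spirit of Carmon et al. [20].

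**Theorem 2.3** *Let $H=\ell^2$ and $\eta>0$. Let $\mathcal F_\eta$ be the class of differentiable $F:H\to\mathbb R$ whose gradient $S$ has the following properties.*

*(a) $S$ is Lipschitz, and $I-S$ has bounded range and maps weakly convergent sequences to strongly convergent ones.*

*(b) $Z$ is a point or a segment, and all solutions of $Sx+\lambda x=0$ converge to its minimum norm point $\bar x$ as $\lambda\downarrow0$.*

*(c) $\liminf_{0<\|Sx\|\to0}\langle Sx,x-\bar x\rangle/\|Sx\|\ge-\eta$.*

*For every deterministic first-order method there is $F\in\mathcal F_\eta$ for which the outputs do not converge weakly to a zero of $S$.*

*Proof* *Step 1: a family of potentials.* Let $\chi(t)=1/(1+e^{-t})$. Then $0<\chi<1$, and $\chi'$ is positive, even and decreasing on $[0,\infty)$. Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. For $a>0$, put
$$\psi_a(t)=a^2\psi(t/a),\qquad\varphi_a(t)=\int_0^t\min\{\xi^+,a\}\,d\xi,\qquad g(t)=\int_0^t\max\{-\eta,\min\{\xi,\eta\}\}\,d\xi.$$

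Consider data $\pi=(a_k,c_k)_{k\ge1}$ with $a_k>0$, $\sum_{k\ge1} a_k^2\le1$ and $|c_k|\le1$, and an orthonormal sequence $(e_k)_{k\ge0}$. Write $\xi_k=\langle x,e_k\rangle$, $\Psi_k=\psi_{a_k}(\xi_k)$ for $k\ge1$, and $\Psi_0=a_0=1$. Define
$$F(x)=\tfrac12\|x\|^2-g(\xi_0)-\sum_{k\ge1}\Bigl[2\varphi_{a_k}(\xi_k)+\Psi_{k-1}\chi(\xi_k)+\Psi_k\bigl(1+c_k\chi(\xi_0)\bigr)\Bigr].\tag{2.11}$$
Then $S=I-T$ with $T=\sum_{k\ge0}T_ke_k$, where
$$T_0=g'(\xi_0)+\chi'(\xi_0)\sum_{k\ge1}c_k\Psi_k,$$
$$T_k=2\varphi_{a_k}'(\xi_k)+\Psi_{k-1}\chi'(\xi_k)+\psi_{a_k}'(\xi_k)\bigl(1+c_k\chi(\xi_0)+\chi(\xi_{k+1})\bigr),\quad k\ge1.$$

We have $|T_0|\le\eta+1$ and $0\le T_k\le7a_k+a_{k-1}$. These square summable bounds justify termwise differentiation and show that $T$ has relatively compact range. Each $T_k$ is weakly continuous, so $T$ maps weakly convergent sequences to strongly convergent ones. With an absolute constant $c$, increments satisfy
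$$|\Delta T_0|\le c\Bigl(|\Delta\xi_0|+\sum_{k\ge1} a_k|\Delta\xi_k|\Bigr),\qquad|\Delta T_k|\le c\bigl(|\Delta\xi_{k-1}|+|\Delta\xi_k|+|\Delta\xi_{k+1}|+a_k|\Delta\xi_0|\bigr).$$
So $T$ is Lipschitz, and (a) holds.

*Step 2: the solutions.* Let $0\le\lambda\le1$ and $(1+\lambda)x=Tx$. Then $x$ lies in the closed span of the $e_k$. If $\Psi_{k-1}>0$ and $\xi_k\le a_k$, then $T_k>2\xi_k^+\ge(1+\lambda)\xi_k$, which is impossible. By induction, $\xi_k>a_k$ and $\Psi_k=a_k^2$ for all $k\ge1$. With $\Sigma=\sum_{k\ge1}c_ka_k^2$, the equation is therefore equivalent to
$$(1+\lambda)\xi_k=2a_k+a_{k-1}^2\chi'(\xi_k)\quad(k\ge1),\qquad(1+\lambda)\xi_0-g'(\xi_0)=\Sigma\chi'(\xi_0).$$
Each equation with $k\ge1$ has exactly one root. That root exceeds $a_k$, and the roots are square summable.

If $\Sigma\ne0$, then $S$ has exactly one zero, and at this zero $\xi_0\operatorname{sign}\Sigma>\eta$. If $\Sigma=0$, then $Z$ is the segment given by $|\xi_0|\le\eta$. In that case $\xi_0=0$ at $\bar x$ and at every solution with $0<\lambda\le1$.

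Since $T$ has relatively compact range, every sequence along which $Sx\to0$ is relatively compact, and its cluster points lie in $Z$. This applies to regularized solutions as $\lambda\downarrow0$ and gives (b) in both cases. It also gives (c), because $Z$ lies within distance $\eta$ of $\bar x$. Hence $F\in\mathcal F_\eta$.

*Step 3: choosing the $e_k$.* Fix a method, a unit vector $e_0$ and data $\pi$. When the method produces $q_n$, choose by a fixed rule a unit vector $e_n$ orthogonal to $e_0,\dots,e_{n-1},q_1,\dots,q_n$. Answer the query using (2.11) with the sum truncated at $k=n$.

Since $q_n\perp e_k$ for all $k\ge n$, the omitted terms and their gradients vanish at $q_n$. So all answers are correct for the resulting potential $F^\pi\in\mathcal F_\eta$. The output $x_n^\pi$ depends only on the pairs $(a_k,c_k)$ with $k<n$.

*Step 4: diagonalization.* Suppose that the outputs converge weakly to a zero for every $F\in\mathcal F_\eta$. Put $k_1=1$. Given $k_1<\dots<k_j$, define $\pi^j$ by
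$$(a_{k_1},c_{k_1})=(\tfrac12,-\tfrac15),\qquad(a_{k_i},c_{k_i})=(2^{-i},(-1)^i)\quad(2\le i\le j),$$
and $(a_k,c_k)=(2^{-k},0)$ for all other $k$. Then $\sum_{k\ge1} a_k^2\le\frac23$ and $\Sigma=(-1)^j4^{-j}/5$. By Step 2 and weak convergence, there is $k_{j+1}>k_j$ with
$$(-1)^j\langle x^{\pi^j}_{k_{j+1}},e_0\rangle>\eta.$$
Let $\pi$ be the coordinatewise limit of the $\pi^j$. These data are admissible and agree with $\pi^j$ at all indices below $k_{j+1}$. By Step 3, $(-1)^j\langle x^\pi_{k_{j+1}},e_0\rangle>\eta$ for all $j$. So $\{x_n^\pi\}$ does not converge weakly, a contradiction. □

**Remark 2.1** A gradient with property (a) is Lipschitz, coercive and pseudomonotone. It thus has all the properties that [7] requires of $S$, and no deterministic first-order method converges under those properties alone. By (b), the dependence of $\gamma_0$ on $S$ in Theorem 2.2 cannot be removed. By (c), Corollary 2.1 fails, for every such method, if (2.10) is assumed only for one fixed $\delta>0$.

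## 3 Application to nonlinear pseudomonotone equations

Let $X$ be uniformly convex, $A:X\to X^*$ and $f\in X^*$. Consider
$$Ax=f.\tag{3.1}$$
Put $S=A-f$, and let $d_n$ be a unit vector with $\langle Sx_n,d_n\rangle=\|Sx_n\|$. By Lemma 1.1, the process (1.6) becomes
$$x_{n+1}=(1-\tau_n)x_n-\tau_n\kappa_nd_n,\tag{3.2}$$
where $\kappa_n=0$ if $\|Ax_n-f\|\le\varepsilon_n$, and otherwise
$$\kappa_n=\frac{(\langle f-Ax_n,x_n\rangle-\varepsilon_n\|x_n\|)^+}{\|Ax_n-f\|-\varepsilon_n}+\gamma(\|Ax_n-f\|)-\gamma(\varepsilon_n).$$

**Theorem 3.1** *Let $A$ be continuous, bounded, potential, coercive and pseudomonotone. Let $\{x_n\}$ be generated by (3.2) with rule (S1) or (S2).*

*(a) Suppose that (3.1) has a unique minimum norm solution $\bar x$, and that all solutions of $f\in Ax+\lambda J_px$ converge to $\bar x$ as $\lambda\downarrow0$. Then there is a gauge $\gamma_0$ such that $x_n\to\bar x$ for every gauge $\gamma\le\gamma_0$ and every $x_0$.*

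*(b) If $A$ is monotone, then $\{x_n\}$ converges strongly to the minimum norm solution of (3.1) for every gauge and every $x_0$.*

*Proof* The mapping $S$ is continuous, bounded, potential and pseudomonotone, hence demiclosed. Coercivity of $A$ gives $\langle Sx,x\rangle\ge0$ for large $\|x\|$. So (a) follows from Theorem 2.2. If $A$ is monotone, every solution is a Minty solution, and (b) follows from Corollary 2.1. □

**Remark 3.1** Theorem 3.1 does not use the condition $\|Ax-Ay\|\le\|j_px-j_py\|$ of [7, Theorem 3.1]. For example, let $\Omega$ be a bounded domain and $X=W_0^{1,p}(\Omega)$ with any $1<p<\infty$. Part (b) covers the filtration operator
$$Au=-\operatorname{div}\bigl(k(|\nabla u|)\nabla u/|\nabla u|\bigr)$$
whenever $k$ is continuous and nondecreasing, $k(0)=0$, and $c_1t^{p-1}-c_2\le k(t)\le c_3(1+t^{p-1})$ with positive constants. The law $k$ may vanish on an interval and need not be Lipschitz.

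## 4 Conclusion

For continuous, bounded, potential, demiclosed and weakly coercive mappings on reflexive Kadec–Klee spaces, the iterates of (1.6) approach the minimum norm solutions strongly under condition $(L_\gamma)$. Compared with [7], the process is changed and this condition is added. In return, uniform convexity is weakened, and smoothness of the norm, Lipschitz continuity and strict pseudocontractivity are removed. For pseudomonotone mappings, the condition holds for some gauge exactly when all regularized solutions approach the minimum norm solutions. Theorem 2.3 shows that no single deterministic first-order method handles all such mappings.

## References

1. Zeidler, E: Nonlinear Functional Analysis and Its Applications, II/B. Springer, New York (1990)
2. Krasnoselskii, MA: Two observations about the method of successive approximations. Usp. Mat. Nauk **10**, 123-127 (1955)
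3. Badriev, IB, Zadvornov, OA, Saddeek, AM: Convergence analysis of iterative methods for some variational inequalities with pseudomonotone operators. Differ. Equ. **37**, 934-942 (2001)
4. Saddeek, AM, Ahmed, SA: Iterative solution of nonlinear equations of the pseudo-monotone type in Banach spaces. Arch. Math. (Brno) **44**, 285-293 (2008)
5. He, S, Zhu, W: A modified Mann iteration by boundary point method for finding minimum-norm fixed point of nonexpansive mappings. Abstr. Appl. Anal. **2013**, 768595 (2013)
6. Saddeek, AM: A strong convergence theorem for a modified Krasnoselskii iteration method and its application to seepage theory in Hilbert spaces. J. Egypt. Math. Soc. **22**, 476-480 (2014)
7. Saddeek, AM: On the convergence of a generalized modified Krasnoselskii iterative process for generalized strictly pseudocontractive mappings in uniformly convex Banach spaces. Fixed Point Theory Appl. **2016**, 60 (2016)
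8. Bruck, RE: A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. J. Math. Anal. Appl. **48**, 114-126 (1974)
9. Chidume, CE, Idu, KO: Approximation of zeros of bounded maximal monotone mappings, solutions of Hammerstein integral equations and convex minimization problems. Fixed Point Theory Appl. **2016**, 97 (2016)
10. Cai, G, Gibali, A, Iyiola, OS, Shehu, Y: A new double-projection method for solving variational inequalities in Banach spaces. J. Optim. Theory Appl. **178**, 219-239 (2018)
11. Burachik, RS, Díaz Millán, R: A projection algorithm for non-monotone variational inequalities. arXiv:1609.09569
12. Diakonikolas, J, Daskalakis, C, Jordan, MI: Efficient methods for structured nonconvex-nonconcave min-max optimization. In: Proc. AISTATS (2021)
13. Gong, C, Liu, X, Liu, Q: Automatic and harmless regularization with constrained and lexicographic optimization: a dynamic barrier approach. In: Advances in Neural Information Processing Systems 34 (2021)
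14. Cao, J, Jiang, R, Yazdandoost Hamedani, E, Mokhtari, A: On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155
15. Browder, FE: Existence and approximation of solutions of nonlinear variational inequalities. Proc. Natl. Acad. Sci. USA **56**, 1080-1086 (1966)
16. Bianchi, M, Kassay, G, Pini, R: Regularization of Brézis pseudomonotone variational inequalities. Set-Valued Var. Anal. **29** (2021)
17. Beck, A, Sabach, S: A first order method for finding minimal norm-like solutions of convex optimization problems. Math. Program. **147**, 25-46 (2014)
18. Jiang, R, Abolfazli, N, Mokhtari, A, Yazdandoost Hamedani, E: A conditional gradient-based method for simple bilevel optimization with convex lower-level problem. In: Proc. AISTATS (2023)
19. Nemirovski, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
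20. Carmon, Y, Duchi, JC, Hinder, O, Sidford, A: Lower bounds for finding stationary points I. Math. Program. **184**, 71-120 (2020)
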